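\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{Minimax Sample Bounds for Metalearning a Linear Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many labeled examples are needed to learn a representation from related classification tasks. The learner must output a linear map from $\R^d$ to $\R^k$, on top of which each new task fits its own halfspace. Tasks are i.i.d.\ and otherwise arbitrary, and the learner may divide its budget among them adaptively. When some representation classifies every task perfectly, we show that the minimax number of examples for error $\eps\lesssim1/k$ is $\widetilde\Theta(dk^3/\eps)$. More generally, if the best representation has error at most $L$, it is $\widetilde\Theta(dk^3(L+\eps)/\eps^2)$ whenever $\eps\lesssim\max\{L,1/k\}$. These results hold for $d\ge2k$ and $k\ge6$, and the upper and lower bounds differ only by a power of $\log(1/\eps)$. Thus, even without noise, a representation costs $k^2$ times more data than its $dk$ parameters suggest. The lower bound stores $\Omega(k)$ bits in a single matrix entry and lets a linearly separable task test any one of them. The upper bound comes from a multilevel estimator whose variance scales with the error of the representation being evaluated.
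\end{abstract}

\section{Introduction}

Feature maps are often trained once, on data from many tasks, and then frozen. Each later task fits only a linear classifier on top of them. Personalized photo tagging is a typical case: all users share an embedding, and each user supplies a few labels for a last layer. The labels spent on the embedding are a large part of the cost, so one would like to know how many are needed. In ordinary classification, counting parameters gives the answer. A halfspace in $\R^d$ is learned to error $\eps$ from about $d/\eps$ noiseless examples. A linear map from $\R^d$ to $\R^k$ has $dk$ parameters, which suggests that about $dk/\eps$ examples should be enough to learn it.

We examine this question in the distribution-free model of \citet{baxter}, for the basic case of halfspaces over a shared linear representation \citep{aliakbarpour}. The parameter count is correct if the learner only has to solve the tasks it has seen. For a representation that must serve unseen tasks, the known guarantees are larger by polynomial factors in both $k$ and $1/\eps$. It has been open which of these factors are necessary. We show that the extra powers of $1/\eps$ can be removed and that a factor $k^2$ cannot.

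\subsection{Related work.}

\citet{baxter} introduced the model and bounded the number of tasks and of examples per task by covering numbers. \citet{maurer} gave bounds for Lipschitz losses under norm constraints. For linear regression with well-conditioned covariates and diverse tasks, \citet{du} and \citet{tripuraneni} obtained guarantees for learning the shared subspace, and the latter also proved lower bounds. We assume no norm bound, margin or diversity.

The closest work is that of \citet{aliakbarpour}, who study exactly our class. They show that multitask learning of $T>k$ given tasks is governed by a VC dimension of $\Theta(dk+kT)$. For learning a representation in the realizable case, they show that $k+2$ examples per task suffice, given $dk^2\cdot O(\log(1/\eps)/\eps)^{k+2}$ tasks. In the agnostic case they use $\widetilde O(dk^2/\eps^4)$ tasks of size $\widetilde O(k/\eps^2)$, hence $\widetilde O(dk^3/\eps^6)$ examples. They also give an improper learner, which does not output a representation, with only $\widetilde O(dk/\eps^2)$ examples. \citet{alon} determine how the error of empirical risk minimizers depends on the number of tasks and on their size. They consider finite realizable families, and their constants depend on the family. \citet{cioba} study how to divide a label budget among tasks for one specific algorithm, MAML. To our knowledge, no published lower bound for our problem exceeds the parameter count by the factor $k^2$ that appears in the upper bound above.

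Our lower bounds draw on several classical ideas. Reading many bits from one real parameter is a standard route to VC lower bounds \citep{goldberg,bartlett}. Small linear programs can have exponentially many parametric breakpoints \citep{murty} and can project onto polygons with exponentially many sides \citep{bental}. Our linear program is based on the expansion of $x^2$ in iterated tent maps used by \citet{yarotsky}. We also use linear secret sharing \citep{blakley}, sparse parity checks \citep{gallager,sipser}, and the testing argument of \citet{assouad}.

Our estimator is a multilevel Monte Carlo method. The correction that compares a batch with its two halves was used by \citet{blanchet} for optimal values and by \citet{giles} for nested maxima. \citet{pla} combine it with a median of means \citep[see][]{lugosi} at each level, to estimate a Bellman operator uniformly over value functions. We use the same combination, with a different variance bound and a different proof of uniformity.

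\subsection{Contribution.}

Let $N^\star(\eps,L)$ be the total number of examples needed to find a representation with excess error $\eps$ when the best one has error at most $L$. Our main result concerns realizable tasks. We prove
\[
N^\star(\eps,0)=\Omega\!\left(\frac{dk^2\min\{k,1/\eps\}}{\eps}\right)
\]
for all learners, including those that choose adaptively which task to sample (Theorem~\ref{thm:real}). We then give a nonadaptive algorithm that uses $\widetilde O(dk^3(L+\eps)/\eps^2)$ examples for every $L$ (Theorem~\ref{thm:upper}). Hence $N^\star(\eps,0)=\widetilde\Theta(dk^3/\eps)$ for $\eps\lesssim1/k$.

With noise, the same reduction and a second construction give a matching lower bound whenever $\eps\lesssim L$ (Theorem~\ref{thm:noise}). Together, these results determine $N^\star(\eps,L)$ up to a factor $O(\log^5(1/\eps))$ for all $\eps\lesssim\max\{L,1/k\}$ (Corollary~\ref{cor:all}). They leave a gap when $\eps$ is large compared with both $L$ and $1/k$. All our results are statistical, and we make no claim of computational efficiency.

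\section{Setting and objectives}

\subsection{Tasks with a shared linear representation.}

\paragraph{Model.} A task is a distribution $P$ on $\R^d\times\{-1,+1\}$, and an environment $Q$ is a distribution over tasks. A representation is a matrix $B\in\R^{k\times d}$. It gives access to the classifiers
\[
\mathcal H_B=\{x\mapsto\sign(\langle a,Bx\rangle+\beta):a\in\R^k,\ \beta\in\R\},
\]
where $\sign(0)=+1$. This class has VC dimension at most $k+1$ and depends only on the row space of $B$.

\paragraph{Error of a representation.} Define
\[
\err_P(B)=\inf_{h\in\mathcal H_B}P(h(x)\ne y),\qquad
\err_Q(B)=\E_{P\sim Q}[\err_P(B)],\qquad
\opt_Q=\inf_B\err_Q(B).
\]
The environment is \emph{realizable} if $\opt_Q=0$. All classes below are semialgebraic, and we omit routine questions of measurability. The letters $c,C$ denote positive universal constants, and $[n]=\{1,\dots,n\}$.

\subsection{Learning objectives}

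At each step the learner requests one example. It chooses either a fresh task $P\sim Q$ or a task that it has sampled before, and it receives an independent draw from that task. Its choices may be randomized and may depend on everything seen so far. At the end it outputs a matrix $\widehat B\in\R^{k\times d}$.

\begin{definition}[PAC objective]
A learner is $(\eps,\delta)$-PAC at noise level $L\in[0,1]$ if, for every $Q$ with $\opt_Q\le L$,
\[
\PP\bigl(\err_Q(\widehat B)>\opt_Q+\eps\bigr)\le\delta .
\]
\end{definition}

\begin{definition}[Sample complexity]
$N^\star(\eps,L)$ is the least $N$ for which some learner that always requests at most $N$ examples is $(\eps,1/8)$-PAC at noise level $L$.
\end{definition}

The function $N^\star$ is nondecreasing in $L$. The realizable problem is $L=0$ and the agnostic problem is $L=1$.

\section{Learning the Representation from Realizable Tasks}

\subsection{Method}

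A representation with error $\eps$ may fail badly on a fraction $\eps$ of the tasks, or slightly on all of them. Detecting the first defect takes many tasks, and detecting the second takes large ones. Making every task large wastes examples, so we use tasks of geometrically increasing sizes.

For a sample $S$, let $e_B(S)$ be the smallest fraction of $S$ misclassified by a member of $\mathcal H_B$. A \emph{level-$\ell$ sample} consists of $m_\ell=(k+1)2^\ell$ examples from one fresh task. Writing $S',S''$ for the two halves of $S$, define
\[
\Delta_0(B;S)=e_B(S),\qquad
\Delta_\ell(B;S)=e_B(S)-\tfrac12e_B(S')-\tfrac12e_B(S'')\quad(\ell\ge1).
\]
For $\ell\ge1$, this is the cost of using one classifier for both halves. Lemma~\ref{lem:levels} shows that
\begin{equation}\label{eq:levels}
\sum_{\ell\ge0}\E[\Delta_\ell(B;S)]=\err_Q(B),\qquad
\E[\Delta_\ell(B;S)^2]\le4(\ell+1)2^{-\ell}\err_Q(B).
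\end{equation}
The factor $2^{-\ell}$ allows us to draw few large tasks. The factor $\err_Q(B)$ gives the fast rate in the realizable case.

\subsection{Algorithm}

Algorithm~\ref{alg} spends the same number of examples at every level, for a total of $(K+1)G(k+1)2^K$.

\begin{algorithm}[H]
\caption{Multilevel selection of a representation}\label{alg}
\begin{algorithmic}[1]
\Require Top level $K$; odd number of groups $G$.
\For{$\ell=0,\dots,K$}
\State Draw $G$ groups, each made of $2^{K-\ell}$ independent level-$\ell$ samples.
\State Let $A_{\ell,g}(B)$ be the average of $\Delta_\ell(B;S)$ over group $g$.
\EndFor
\State \Return a minimizer $\widehat B$ of $\widehat{\err}(B)=\sum_{\ell=0}^K\operatorname{median}_{g\in[G]}A_{\ell,g}(B)$.
\end{algorithmic}
\end{algorithm}

A minimizer exists because $\widehat{\err}$ takes finitely many values.

\subsection{Guarantees}

We begin with the lower bound.

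\begin{theorem}[Realizable lower bound]\label{thm:real}
Let $k\ge6$, $d\ge2k$ and $0<\eps\le1/8960$. Then
\[
N^\star(\eps,0)\ge c\,\frac{dk^2\min\{k,1/\eps\}}{\eps}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
A task can impose a weighted system of linear equations and inequalities on the normal vector of its classifier. Auxiliary tasks force the representation into a normal form with $\Omega(dk)$ free entries. In this form, a task can select any entry $\theta$ and use both $\theta$ and $\theta^2$ as variables.

With $R$ more variables and $O(R)$ inequalities, a task can then compute the first $R$ iterates of $\theta$ under the tent map. It can test on which side of $1/2$ any one iterate lies. These $R$ answers can be prescribed arbitrarily by choosing $\theta$. Each inequality needs weight of order $\eps$, so we can take $R\asymp\min\{k,1/\eps\}$. A good representation must therefore encode most of $\Omega(dkR)$ unknown bits.

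Each task carries at most one of these bits. The bit affects only a fraction $O(\eps)$ of its examples, and in those it is mixed with a random mask of dimension $\Omega(k)$. Reading it takes $\Omega(k/\eps)$ examples. Multiplying by the number of bits gives the bound. Appendix~\ref{app:lower} contains the complete proof.
\end{proof}

For $\eps\le1/k$, Algorithm~\ref{alg} attains this rate up to logarithms. Its analysis covers all noise levels at once.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $d\ge k\ge1$, $L\in[0,1]$ and $\eps,\delta\in(0,1/2]$. For suitable $K$ and $G$, Algorithm~\ref{alg} is $(\eps,\delta)$-PAC at noise level $L$ and uses at most
\[
C\,k\left(dk^2\log\frac1\eps+\log\frac1\delta\right)\frac{L+\eps}{\eps^2}\,\log^4\frac1\eps
\]
examples. In particular, $N^\star(\eps,0)\le Cdk^3\eps^{-1}\log^5(1/\eps)$.
\end{theorem}

\begin{proof}[Proof sketch]
By \eqref{eq:levels}, each group average has standard deviation $\widetilde O(\sqrt{2^{-K}\err_Q(B)})$. On fixed data, the group averages are determined by the signs of certain minors, which are polynomials in $B$. Counting sign patterns shows that $G=\widetilde O(dk^2)$ groups make the medians accurate for all $B$ simultaneously. It remains to take $2^K=\widetilde O((L+\eps)/\eps^2)$. See Appendix~\ref{app:upper}.
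\end{proof}

\section{Learning the Representation from Noisy Tasks}

\subsection{Reading bits with conflicting constraints}

The linear program behind Theorem~\ref{thm:real} is fragile: a classifier can escape the test by violating one of its $\Theta(R)$ inequalities. A wrong bit therefore costs only $O(1/R)$. This is why the theorem needs $\eps\lesssim1/k$ to reach the cubic rate.

Noise permits a more robust test. A task may contain both of the constraints $c_\nu=0$ and $c_\nu=1$, so that its best classifier prefers Boolean values. If the vector $c$ must also lie in an error-correcting code over the reals, then escaping the test means violating a constant fraction of these preferences.

\subsection{Results and proof sketches}

\begin{theorem}[Lower bound with noise]\label{thm:noise}
There is a universal $c_1>0$ such that, for $k\ge6$, $d\ge2k$, $L\in(0,1]$ and $0<\eps\le c_1L$,
\[
N^\star(\eps,L)\ge c\,\frac{dk^3L}{\eps^2}.
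\]
\end{theorem}

\begin{proof}[Proof sketch]
The robust test reads any of $\Omega(k)$ bits per entry, and a wrong bit costs $\Omega(L)$. Each task now carries a noisy copy of its bit, with bias of order $\eps/L$. The learner needs $\Omega(L^2/\eps^2)$ copies of a typical one of the $\Omega(dk^2)$ bits, and unmasking a copy takes $\Omega(k/L)$ examples. The details are in Appendix~\ref{app:lower}.
\end{proof}

\begin{corollary}[Minimax rate]\label{cor:all}
There is a universal $c_2>0$ such that, for $k\ge6$, $d\ge2k$, $L\in[0,1]$ and $0<\eps\le c_2\max\{L,1/k\}$,
\[
c\,dk^3\,\frac{L+\eps}{\eps^2}\le N^\star(\eps,L)\le C\,dk^3\,\frac{L+\eps}{\eps^2}\log^5\frac1\eps .
\]
\end{corollary}

\begin{proof}
Take $c_2=\min\{c_1,1/8960\}$. The upper bound is Theorem~\ref{thm:upper}. If $\eps\le c_2L$, apply Theorem~\ref{thm:noise}. Otherwise $\eps\le c_2/k$ and $L+\eps\le C\eps$, and we apply Theorem~\ref{thm:real} together with $N^\star(\eps,L)\ge N^\star(\eps,0)$.
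\end{proof}

At $L=1$, this can be compared with the improper bound $\widetilde O(dk/\eps^2)$ of \citet{aliakbarpour}. Requiring the output to be a representation multiplies the cost by at least $k^2$, up to logarithms.

\section{Conclusion}

At small error, the number of examples needed to learn a linear representation for halfspaces is linear in $d$ and cubic in $k$, at every noise level. The proofs account for each factor. There are $dk$ real parameters, each can hold $k$ relevant bits, and a task can hide its bit until it has produced $k$ informative examples.

For realizable tasks with $\eps>1/k$, we only place the sample complexity between $dk^2/\eps^2$ and $dk^3/\eps$, up to logarithms. Our lower bounds also use distributions with very small margins, and outputs with at most $k$ rows. How much a margin or a slightly wider representation reduces the cost remains to be determined.

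\appendix

\section{Proofs: lower bounds}\label{app:lower}

Throughout this appendix, $k\ge6$, $d\ge2k$, and
\[
r=\lfloor(k-2)/4\rfloor\ge k/10,\qquad J=\lfloor(d-k)/2\rfloor\ge d/8 .
\]
We identify a representation with its row space $W\subset\R^d$. Its classifiers are $\sign(\langle w,\cdot\rangle+\beta)$ with $w\in W$. Enlarging $W$ cannot increase its error, so we assume $\dim W=k$. The first coordinate of $w$ is called $t$, the corresponding basis vector is $e_t$, and $W_1=\{w\in W:t=1\}$.

\subsection{Tasks built from linear constraints}

A \emph{clause} is either an equality $Mw=0$, where $M$ may have several rows, or an inequality $Mw\ge0$, where $M$ has one row. Affine constraints are written as clauses by multiplying their constant terms by $t$. A \emph{system} $\tau$ is a finite list of clauses with nonnegative weights summing to one. Let $\viol_\tau(W)$ be the smallest total weight of clauses violated by a point of $W_1$. If $W_1$ is empty, set $\viol_\tau(W)=1$.

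Given $\rho,\lambda>0$, we turn $\tau$ into a task $P_\tau^{\rho,\lambda}$. First draw a vector $\xi$ as follows.
\begin{itemize}[leftmargin=*]
\item With probability $1/2$, let $\xi$ be uniform on the centered Euclidean ball of radius $\rho$.
\item Otherwise draw a clause according to the weights. For an equality let $\xi=\lambda M^\top g$, with $g$ a fresh standard Gaussian vector. For an inequality let $\xi=\lambda M^\top$.
\end{itemize}
Then draw an independent uniform sign $y$ and output the example $(y(e_t+\xi),y)$.

\begin{lemma}[From violated clauses to classification error]\label{lem:task}
Fix $\tau$ and $\rho>0$.
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item Suppose that $w\in W_1$ satisfies $\rho\|w\|_2<1$, violates no inequality, and violates total weight $\omega$. Then $\err_{P_\tau^{\rho,\lambda}}(W)\le\omega/4$ for every $\lambda$.
\item If $\lambda_n\to\infty$ and $W^{(n)}\to W$ in the Grassmannian, then
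\[
\liminf_n\ \err_{P_\tau^{\rho,\lambda_n}}(W^{(n)})\ge\viol_\tau(W)/4 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the source of $\xi$, which is the ball or a given clause, and set $Z=\langle w,\xi\rangle$. The conditional error of the classifier $(w,\beta)$ is
\begin{equation}\label{eq:cond}
\tfrac12\PP(t+Z<-\beta)+\tfrac12\PP(t+Z\le\beta).
\end{equation}
For the ball and for equalities, $Z$ is symmetric, so the first probability equals $\PP(Z>\beta+t)$. In these cases \eqref{eq:cond} is at least $1/2$ when $t\le0$, and for $t=1$ it equals
\begin{equation}\label{eq:sym}
\tfrac12-\tfrac12\PP(\beta-1<Z\le\beta+1).
\end{equation}

For (i), take $\beta=0$. On the ball and on every satisfied clause we have $1+Z>0$, so the error is zero. On a violated equality it is at most $1/2$ by \eqref{eq:sym}. Violated clauses are drawn with total probability $\omega/2$.

For (ii), pass to a subsequence along which the errors tend to the lower limit, and choose classifiers $(w_n,\beta_n)$ whose errors have the same limit. After passing to a further subsequence, either $t_n\le0$ for all $n$, or we may rescale so that $t_n=1$ for all $n$. In the first case the ball alone contributes at least $1/4$, which suffices.

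Now let $t_n=1$. If $\|w_n\|_2\to\infty$ along a subsequence, the maximal density of $Z$ on the ball tends to zero. By \eqref{eq:sym}, the contribution of the ball then tends to $1/4$. Otherwise a subsequence of $w_n$ converges to some $w\in W_1$. Consider a clause violated by $w$. If it is an equality, $Z$ is Gaussian with variance $\lambda_n^2\|Mw_n\|_2^2\to\infty$, and \eqref{eq:sym} tends to $1/2$. If it is an inequality, then eventually $1+Z<0$, so one of the two events in \eqref{eq:cond} holds whatever $\beta_n$ is. These clauses have total weight at least $\viol_\tau(W)$, and the claim follows.
\end{proof}

\subsection{Reading many bits from one parameter}

\begin{definition}[Reader]\label{def:reader}
An $(R,\gamma,f)$-reader consists of $R$ finite lists of weighted affine clauses in the variables $(a,a',h,c)\in\R\times\R\times\R\times\R^r$. Each list has total weight at most $1-2\gamma$, and the following conditions hold.
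\begin{enumerate}[label=\rm(R\arabic*),leftmargin=*]
\item In every list, every assignment violates weight at least $f$.
\item For every $s\in\{0,1\}^R$ there are $\theta\in\R$ and $c\in\R^r$ such that, for each $n\in[R]$, the assignment $(\theta,\theta^2,s_n,c)$ violates weight exactly $f$ and no inequality in list $n$.
\item For every $\theta\in\R$ and $n\in[R]$, there is at most one $b\in\{0,1\}$ for which some assignment $(\theta,\theta^2,b,c)$ violates weight less than $f+\gamma$ in list $n$.
\end{enumerate}
\end{definition}

Thus $\theta$ stores $R$ bits, $f$ is an unavoidable loss, and $\gamma$ is the price of a wrong answer. Note that $f+\gamma\le1$. Realizable tasks require $f=0$.

\begin{lemma}[A reader with no unavoidable loss]\label{lem:tent}
If $1\le R\le r$ and $0<\gamma\le1/(7R)$, there is an $(R,\gamma,0)$-reader.
\end{lemma}

\begin{proof}
Write $c_0$ for $a$. List $n$ contains the single equality clause
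\begin{equation}\label{eq:tent}
c_R=\tfrac12,\qquad a-a'=\sum_{\nu=1}^R4^{-\nu}c_\nu+4^{-R-1},
\end{equation}
and the $2R+2$ inequalities
\[
c_\nu\le2c_{\nu-1},\quad c_\nu\le2-2c_{\nu-1}\quad(\nu\in[R]),\qquad
h-\tfrac12\le c_{n-1}\le h+\tfrac12 .
\]
Each clause has weight $\gamma$. The total weight is $(2R+3)\gamma\le1-2\gamma$, and (R1) is trivial.

Let $\phi(x)=x-x^2$. For all real $x,x'$,
\[
4\phi(x)-x'-\phi(x')=(2x-x')(2-2x-x').
\]
Apply this to $(c_{\nu-1},c_\nu)$, multiply by $4^{-\nu}$, and sum over $\nu$:
\[
\phi(c_0)-\sum_{\nu=1}^R4^{-\nu}c_\nu-4^{-R}\phi(c_R)
=\sum_{\nu=1}^R4^{-\nu}(2c_{\nu-1}-c_\nu)(2-2c_{\nu-1}-c_\nu).
\]
Suppose that $(a,a')=(\theta,\theta^2)$, that $c_R=1/2$, and that the first $2R$ inequalities hold. The second equation in \eqref{eq:tent} then says that the left side vanishes, and every term on the right is nonnegative. Hence that equation holds if and only if
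\[
c_\nu=\Lambda(c_{\nu-1})\quad\text{for all }\nu\in[R],\qquad\text{where }\Lambda(x)=\min\{2x,2-2x\}.
\]

To prove (R2), start from $c_R=1/2$ and go backwards. Set $c_{\nu-1}=c_\nu/2$ if $s_\nu=0$, and $c_{\nu-1}=1-c_\nu/2$ if $s_\nu=1$. All these numbers lie in $(0,1)$, and they satisfy $c_\nu=\Lambda(c_{\nu-1})$ and $|c_{\nu-1}-s_\nu|<1/2$. With $\theta=c_0$ and $h=s_n$, every clause of list $n$ holds.

To prove (R3), note that an assignment violating weight less than $\gamma$ violates nothing. It therefore has $c_\nu=\Lambda^\nu(\theta)$ for $0\le\nu\le R$. If both $h=0$ and $h=1$ were possible, we would have $\Lambda^{n-1}(\theta)=1/2$. The later iterates would then be $1,0,0,\dots$, contradicting $c_R=1/2$.
\end{proof}

The second reader needs a code over the reals with many Boolean words. Set $\eta_0=10^{-7}$.

\begin{lemma}[A real code]\label{lem:code}
For every $r\ge1$ there is an affine subspace $\mathcal C\subset\R^r$ that contains at least $2^{r/2}$ points of $\{0,1\}^r$, and in which distinct points differ in more than $\eta_0r$ coordinates.
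\end{lemma}

\begin{proof}
For $r<100$ take $\mathcal C=\R^r$. Otherwise let $q=\lceil r/100\rceil\le r/50$. Let $A$ be a $q\times r$ matrix with independent columns, each a sum of four independent uniformly chosen standard basis vectors.

If a nonzero kernel vector has support of size $s$, every row touched by those $s$ columns is touched by at least two of them. So they touch at most $2s$ rows. For $s\le\eta_0r$, the probability that some $s$ columns do so is at most
\[
\binom rs\binom q{2s}\Bigl(\frac{2s}q\Bigr)^{4s}
\le\Bigl(\frac{4e^3rs}{q^2}\Bigr)^s\le(4\cdot10^4e^3\eta_0)^s\le4^{-s}.
\]
These bounds sum to less than one. Fix $A$ whose nonzero kernel vectors all have support larger than $\eta_0r$.

For Boolean $c$, the vector $Ac$ has nonnegative integer entries with sum at most $4r$. It takes at most $\binom{4r+q}q\le(401e)^{r/50}\le2^{r/2}$ values. Let $\mathcal C$ be the preimage in $\R^r$ of the most frequent value.
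\end{proof}

\begin{lemma}[A robust reader]\label{lem:robust}
If $0<\gamma\le\eta_0/5$, there is an $(R,\gamma,\gamma/\eta_0)$-reader with $R\ge r/12$.
\end{lemma}

\begin{proof}
Let $R\ge1$ be the VC dimension of $\mathcal C\cap\{0,1\}^r$. Sauer's lemma gives $2^{r/2}\le(er/R)^R$, which forces $R\ge r/12$. Reorder the coordinates so that the first $R$ are shattered.

Let $\mathcal N$ be the set of points of $\mathcal C$ with at most $\eta_0r$ coordinates outside $\{0,1\}$. By Lemma~\ref{lem:code}, such a point is determined by the positions of these coordinates and by its other entries. Hence $\mathcal N$ is finite, and there is $\psi\in\R^r$ such that $c\mapsto\langle\psi,c\rangle$ is injective on $\mathcal N$.

List $n$ contains the equality clause
\[
c\in\mathcal C,\qquad\langle\psi,c\rangle=a,\qquad h=c_n,
\]
with weight $\gamma$. For each $\nu\in[r]$ it also contains the two clauses $c_\nu=0$ and $c_\nu=1$, each with weight $\gamma/(\eta_0r)$. The total weight is $\gamma+2\gamma/\eta_0\le1-2\gamma$.

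At least one clause of each pair is violated, which gives (R1) with $f=\gamma/\eta_0$. For (R2), extend $s$ to a Boolean point $c\in\mathcal C$ and take $\theta=\langle\psi,c\rangle$. For (R3), an assignment that violates weight less than $f+\gamma$ satisfies the first clause and has fewer than $\eta_0r$ non-Boolean coordinates. Then $c$ is the unique point of $\mathcal N$ with $\langle\psi,c\rangle=\theta$, and $b=c_n$.
\end{proof}

\subsection{From a reader to a lower bound}

\begin{proposition}[Reduction]\label{prop:red}
Suppose that an $(R,\gamma,f)$-reader exists. Let $\kappa\in(0,1]$, $0<\eps\le\kappa\gamma/1280$, and $f+(1-\kappa)\gamma\le L\le1$. Then
\[
N^\star(\eps,L)\ge\frac{Jr^2R}{32\kappa^2\gamma}.
\]
\end{proposition}

\begin{proof}
Fix a learner that is $(\eps,1/8)$-PAC at noise level $L$ and requests at most $N$ examples. We build a finite family of environments, show that success on it means decoding most bits of a hidden string, and bound the information available about each bit.

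\paragraph{The family of environments.}
Write $w=(t,p,z,z')$ with $p\in\R^{k-1}$ and $z,z'\in\R^J$. If $d-k$ is odd, there is one more coordinate, which no clause mentions. Since $k-1\ge4r+1$, we can name four disjoint blocks $u,u',c,v\in\R^r$ and one further coordinate $h$ inside $p$. Let $I=[J]\times[r]\times[R]$ and $D=|I|=JrR$.

For $\sigma\in\{0,1\}^I$, draw a random system $\tau$ as follows. Pick $\iota=(j,i,n)$ uniformly from $I$, and independently pick one of five types uniformly. The first four types are \emph{anchors}. An anchor is a single equality clause of weight one, in which $\bar p$ is uniform on the unit ball of the indicated subspace of $\R^{k-1}$:
\[
\begin{array}{c|l|l}
\text{type}&\text{subspace}&\text{clause}\\\hline
1&\R^{k-1}&p=\bar p\\
2&\{u=0\}&p=\bar p,\ z_j=0\\
3&\{u'=0\}&p=\bar p,\ z'_j=0\\
4&\{u=u'\}&p=\bar p,\ z_j=z'_j
\end{array}
\]
The fifth type is a \emph{test} of index $\iota$. Draw a bit $b$ that equals $\sigma_\iota$ with probability $(1+\kappa)/2$, and an independent mask $\bar v$ uniform on $[-V,V]^r$. The system consists of
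\begin{itemize}[leftmargin=*]
\item the \emph{address clause} $u=e_i,\ u'=z_je_i$, with weight $\gamma$;
\item the \emph{secret clause} $v=\bar v,\ h=b$, with weight $\gamma$;
\item list $n$ of the reader, with $(a,a')=(z_j,z'_j)$;
\item the clause $0=0$, with the remaining weight.
\end{itemize}
Let $Q_\sigma$ be the law of $P_\tau^{\rho,\lambda}$. We choose $V$, $\rho$ and $\lambda$ in this order.

Let $\Gamma\in\R^{r\times r}$ and $g'\in\R^r$ have independent standard Gaussian entries. By dominated convergence, we can fix $V$ so large that
\begin{equation}\label{eq:V}
N\,\E\min\Bigl\{1,\frac{\|\Gamma^{-1}g'\|_1}{2V}\Bigr\}\le\frac1{32}.
\end{equation}
Let $\dist$ denote Hamming distance divided by $D$, and set
\[
\Phi_\sigma(s)=\frac15\bigl(f+\gamma\,\PP(b\ne s_\iota)\bigr)
=\frac15\Bigl(f+\frac{(1-\kappa)\gamma}2+\kappa\gamma\dist(s,\sigma)\Bigr),
\qquad s\in\{0,1\}^I .
\]

\paragraph{A good representation exists.}
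For each $(j,i)$, apply (R2) to the string $(\sigma_{j,i,n})_{n\in[R]}$. This gives a number $\theta_{ji}$ and a vector $c^{ji}$. Put $\theta_j=(\theta_{ji})_{i\in[r]}$. Let $W^\sigma$ be the $k$-dimensional subspace defined by
\begin{equation}\label{eq:normal}
z_j=\langle\theta_j,u\rangle,\qquad z'_j=\langle\theta_j,u'\rangle
\end{equation}
for all $j$, with the unused coordinate, if any, equal to zero.

Every anchor is satisfied by the point of $W^\sigma_1$ with $p=\bar p$. For a test, take
\[
u=e_i,\quad u'=\theta_{ji}e_i,\quad c=c^{ji},\quad v=\bar v,\quad h=\sigma_\iota,
\]
and set the other coordinates of $p$ to zero. Then $(z_j,z'_j)=(\theta_{ji},\theta_{ji}^2)$. This point violates no inequality, and it violates total weight $f+\gamma\mathbf 1\{b\ne\sigma_\iota\}$.

All these points, over all $\sigma$, lie in a bounded set. Fix $\rho$ so that $\rho\|w\|_2<1$ on that set. By Lemma~\ref{lem:task}(i), for every $\lambda$ and $\sigma$,
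\begin{equation}\label{eq:opt}
\opt_{Q_\sigma}\le\Phi_\sigma(\sigma)/4\le L .
\end{equation}
In particular, if $f=0$ and $\kappa=1$, then $W^\sigma$ has zero error on every task of $Q_\sigma$.

\paragraph{Every representation commits to one string.}
We claim that for every $k$-dimensional $W$ there is $s\in\{0,1\}^I$ such that
\begin{equation}\label{eq:commit}
\E_\sigma[\viol_\tau(W)]\ge\Phi_\sigma(s)\qquad\text{for all }\sigma .
\end{equation}

Suppose first that the projection of $W_1$ on the coordinates $p$ is not all of $\R^{k-1}$. Its image is then empty or a proper affine subspace, so anchors of type 1 are almost surely violated. The left side of \eqref{eq:commit} is at least $1/5$, and any $s$ works because $f+\gamma\le1$.

Otherwise $W_1$, which has dimension $k-1$, is the graph of an affine function of $p$. Condition on $j$. We choose the bits $s_{j,\cdot,\cdot}$ so that \eqref{eq:commit} holds conditionally, with $\PP(b\ne s_\iota\mid j)$ on the right side.

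An affine function on a subspace is either identically zero or almost everywhere nonzero. Hence each of the anchor types 2, 3 and 4 is either satisfied for all $\bar p$ or violated almost surely. If one of them is violated almost surely, the conditional expectation is at least $1/5$, and any choice of bits works.

If none is, type 2 shows that $z_j$ is a linear function of $u$ alone, and type 3 shows that $z'_j$ is a linear function of $u'$ alone. Type 4 shows that the two functions coincide. So \eqref{eq:normal} holds on $W_1$ for this $j$ and some $\theta_j\in\R^r$. Let $s_{j,i,n}$ be the bit singled out by (R3) for $\theta_{ji}$ and $n$, or $0$ if there is none.

By (R1), every point of $W_1$ violates weight at least $f$ in a test. A point that violates less than $f+\gamma$ must satisfy the address and secret clauses. It therefore has $(z_j,z'_j,h)=(\theta_{ji},\theta_{ji}^2,b)$, and (R3) gives $b=s_\iota$. Thus $\viol_\tau(W)\ge f+\gamma\mathbf1\{b\ne s_\iota\}$ for every test with this $j$. Averaging proves \eqref{eq:commit}.

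\paragraph{Passing to classification error.}
There is a $\lambda$ with the following property: every $k$-dimensional $W$ has a string $s(W)$ such that
\begin{equation}\label{eq:decode}
\err_{Q_\sigma}(W)\ge\Phi_\sigma(s(W))/4-\eps\qquad\text{for all }\sigma .
\end{equation}
If not, there are $\lambda_m\to\infty$ and subspaces $W^{(m)}$ for which no string works. The Grassmannian is compact, so we may assume $W^{(m)}\to W$. Take $s$ from \eqref{eq:commit} for this limit. The law of $\tau$ does not depend on $\lambda$. Lemma~\ref{lem:task}(ii) and Fatou's lemma therefore give, for each $\sigma$,
\[
\liminf_m\ \E_\sigma\bigl[\err_{P_\tau^{\rho,\lambda_m}}(W^{(m)})\bigr]\ge\Phi_\sigma(s)/4 .
\]
There are finitely many $\sigma$, so $s$ works for $W^{(m)}$ when $m$ is large. This is a contradiction. Fix such a $\lambda$.

Now draw $\sigma$ uniformly, run the learner on $Q_\sigma$, and let $\widehat s=s(\widehat W)$, where $\widehat W$ is its output. When the learner succeeds, \eqref{eq:opt} and \eqref{eq:decode} give $\kappa\gamma\dist(\widehat s,\sigma)/20\le2\eps$, so $\dist(\widehat s,\sigma)\le1/32$. Consequently,
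\begin{equation}\label{eq:ham}
\E[\dist(\widehat s,\sigma)]\le\frac1{32}+\frac18=\frac5{32}.
\end{equation}

\paragraph{The mask hides the bit.}
The learner samples at most $N$ tasks. Generate $N$ tasks in advance, each with an infinite sequence of examples. Call an example \emph{secret} if it comes from a secret clause. In a test, only secret examples depend on $(\bar v,b)$. The $m$-th one uses a Gaussian vector $(g_m,g'_m)\in\R^r\times\R$, and it depends on $(\bar v,b)$ only through the number
\[
\langle g_m,\bar v\rangle+g'_mb .
\]
Let $\Gamma$ have rows $g_1,\dots,g_r$, and let $g'=(g'_1,\dots,g'_r)$.

Consider a modified experiment. In each test, draw $\widetilde v$ uniformly from $[-V,V]^r$, independently of everything else, and use the mask $\bar v=\widetilde v-b\,\Gamma^{-1}g'$. Translating the uniform law on this cube by a vector $x$ changes it by at most $\|x\|_1/(2V)$ in total variation. By \eqref{eq:V}, the two experiments are within $1/32$ in total variation. From now on we work in the modified one, where \eqref{eq:ham} becomes
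\begin{equation}\label{eq:ham2}
\E[\dist(\widehat s,\sigma)]\le3/16 .
\end{equation}

Since $\Gamma\bar v+bg'=\Gamma\widetilde v$, the first $r$ secret examples of a test can be generated without knowing $b$. Say that a test is \emph{opened} when it returns its $(r+1)$-st secret example. We may postpone drawing $b$ until that moment. Equivalently, each index $\iota$ has its own sequence of coins, independent given $\sigma$ and each equal to $\sigma_\iota$ with probability $(1+\kappa)/2$. Opening a test of index $\iota$ consumes the next coin, and the run depends on $\sigma$ only through the consumed coins.

Let $N_\iota$ be the number of coins of index $\iota$ that are consumed. Given the past, each requested example is secret with probability at most $\gamma/2$. Each opened test accounts for more than $r$ secret examples, so
\begin{equation}\label{eq:open}
\sum_{\iota\in I}\E[N_\iota]\le\frac{\gamma N}{2r}.
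\end{equation}

\paragraph{Testing each bit.}
Fix $\iota$ and let $T=\lfloor1/(4\kappa^2)\rfloor$. One coin has Hellinger affinity $\sqrt{1-\kappa^2}$ between the two values of $\sigma_\iota$. The total variation distance for $T$ coins is therefore at most $\sqrt{1-(1-\kappa^2)^T}\le\kappa\sqrt T\le1/2$, and it is zero when $T=0$. Any guess of $\sigma_\iota$ from $T$ coins and independent randomness errs with probability at least $1/4$.

One such guess simulates the rest of the experiment, including the other bits of $\sigma$, and returns $\widehat s_\iota$. It stops and returns $0$ if a $(T+1)$-st coin of index $\iota$ is needed. This guess differs from $\widehat s_\iota$ only if $N_\iota\ge T+1$. By Markov's inequality,
\[
\PP(\widehat s_\iota\ne\sigma_\iota)\ge\frac14-\frac{\E[N_\iota]}{T+1}\ge\frac14-4\kappa^2\E[N_\iota].
\]
Averaging over $\iota$ and using \eqref{eq:ham2} and \eqref{eq:open} gives
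\[
\frac3{16}\ge\frac14-\frac{2\kappa^2\gamma N}{rD}.
\]
Hence $N\ge rD/(32\kappa^2\gamma)$, as claimed.
\end{proof}

\subsection{Choice of parameters}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Take $\kappa=1$, $\gamma=1280\eps\le1/7$, and $R=\min\{r,\lfloor1/(7\gamma)\rfloor\}$. Then $R\ge\min\{k/10,1/(14\gamma)\}$. Lemma~\ref{lem:tent} provides a reader with $f=0$, so Proposition~\ref{prop:red} applies with $L=0$. It gives
\[
N^\star(\eps,0)\ge\frac{Jr^2R}{32\cdot1280\,\eps}\ge c\,\frac{dk^2\min\{k,1/\eps\}}\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Take $c_1=\eta_0/6400$, $\gamma=\eta_0L/5$, and $\kappa=1280\eps/\gamma\le1$. Lemma~\ref{lem:robust} provides a reader with $R\ge r/12$ and $f=L/5$, so $f+\gamma\le L$. Proposition~\ref{prop:red} gives
\[
N^\star(\eps,L)\ge\frac{Jr^2R\,\gamma}{32\cdot1280^2\eps^2}\ge c\,\frac{dk^3L}{\eps^2}.\qedhere
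\]
\end{proof}

\section{Proofs: upper bound}\label{app:upper}

We use two published results.
\begin{itemize}[leftmargin=*]
\item \emph{Sign patterns} \citep{warren,goldberg}. If $M\ge p$, then $M$ real polynomials of degree at most $k$ in $p$ variables realize at most $(8ekM/p)^p$ sign vectors in $\{-,0,+\}^M$.
\item \emph{The VC inequality} \citep[Theorem~12.5]{devroye}. Suppose that a class of events has at most $\mathcal S$ distinct traces on any $G$ points. On $G$ i.i.d.\ points, all empirical frequencies are within $x$ of the true probabilities, except with probability at most $8\mathcal Se^{-Gx^2/32}$.
\end{itemize}

\begin{lemma}[Level corrections]\label{lem:levels}
For every $B$ and $Q$, we have $\Delta_\ell\ge0$, and \eqref{eq:levels} holds.
\end{lemma}

\begin{proof}
Minimizing separately on the two halves cannot increase the error, so $\Delta_\ell\ge0$. The sum of $\E[\Delta_\ell]$ over $\ell\le K$ telescopes to $\E[e_B(S)]$ for a level-$K$ sample. This tends to $\err_Q(B)$ by the uniform law of large numbers for VC classes and bounded convergence. At every level we also have $\E[e_B(S)]\le\err_Q(B)$, by exchanging the infimum and the expectation over examples. Since $\Delta_0^2\le e_B(S)$, the second-moment bound holds for $\ell=0$.

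Let $\ell\ge1$ and $m=m_\ell$. Pair the $i$-th example of $S'$ with the $i$-th example of $S''$, and swap each pair independently with probability $1/2$. This preserves the law of the sample. Condition on the sample before the swaps, and let $e(h)$ be the error of $h\in\mathcal H_B$ on $S$.

The errors of $h$ on the two halves are $e(h)\pm Z_h$. Here $Z_h$ is $1/m$ times a sum of at most $m\,e(h)$ independent uniform signs. Let $Z$ be the maximum of $|Z_h|/\sqrt{e(h)}$ over all $h$, with the convention $0/0=0$. By Sauer's lemma, $\mathcal H_B$ has at most $\Pi=(e2^\ell)^{k+1}$ error patterns on $S$. Hoeffding's inequality gives $\PP(Z>x)\le2\Pi\exp(-mx^2/2)$. Integrating this tail,
\[
\E[Z^2]\le\frac{2\log(2\Pi)+2}m\le4(\ell+1)2^{-\ell}.
\]

Write $\bar e=e_B(S)$, which the swaps do not change. On either half, every $h$ has error at least $\bar e-Z\sqrt{\bar e}$. This is trivial if $\sqrt{\bar e}\le Z$. Otherwise it follows because $x-Z\sqrt x$ is increasing on $[\bar e,\infty)$ and $e(h)\ge\bar e$. Hence $\Delta_\ell\le Z\sqrt{\bar e}$. Square this inequality and take expectations, first over the swaps and then over the sample.
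\end{proof}

\begin{lemma}[Counting representations]\label{lem:count}
Let $G\ge dk$ and $\ell\le K$, and fix the data of $G$ groups at level $\ell$. As $B$ varies, the vector $(A_{\ell,g}(B))_{g\in[G]}$ takes at most
\[
\exp\Bigl(dk\log\frac G{dk}+Cdk^2(K+1)\Bigr)
\]
values.
\end{lemma}

\begin{proof}
As in \citet{aliakbarpour}, we reduce the count to signs of polynomials. For a sample with points $x_1,\dots,x_m$, form the $(k+1)\times m$ matrix with columns $(1,Bx_i)$. We first show that the signs of its minors determine which labelings $\mathcal H_B$ realizes.

A slight increase of the offset removes ties. So a labeling $(y_i)$ is realized exactly when some linear form is positive on all the vectors $y_i(1,Bx_i)$. By Gordan's theorem, this fails exactly when these vectors have a nonzero nonnegative linear dependence. Such a dependence with minimal support is supported on a minimal dependent set of columns. The vanishing of minors determines the minimal dependent sets. By Cramer's rule, the signs of minors determine the signs of the coefficients in the dependence on each such set, up to a global sign. This proves the assertion.

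The realized labelings determine $e_B$ on the sample and on both halves, and hence $\Delta_\ell$. Each sample has at most $\binom{m_\ell+k+1}{k+1}\le(2e\,2^K)^{k+1}$ minors, and there are at most $G2^K$ samples. Each minor is a polynomial of degree at most $k$ in the $dk$ entries of $B$. Apply the sign-pattern bound with $p=dk$ and $M=\lceil G2^K(2e\,2^K)^{k+1}\rceil$.
\end{proof}

\begin{lemma}[Uniform relative accuracy]\label{lem:uniform}
Suppose that $G\ge C(dk^2(K+1)+\log(1/\delta))$ for a large enough $C$. With probability at least $1-\delta$, every $B$ satisfies
\[
|\widehat{\err}(B)-\err_Q(B)|\le\sqrt{\alpha\err_Q(B)},\qquad\alpha=C'(K+1)^32^{-K},
\]
where $C'$ is a universal constant.
\end{lemma}

\begin{proof}
Put $\zeta(B)=4\sqrt{(K+1)2^{-K}\err_Q(B)}$ and fix $\ell\le K$. By Lemma~\ref{lem:levels}, the variance of a group average is at most $\zeta(B)^2/4$. Call a group \emph{bad for $B$} if its average differs from $\E[\Delta_\ell(B;S)]$ by more than $\zeta(B)$. By Chebyshev's inequality this has probability at most $1/4$, and it has probability zero if $\zeta(B)=0$.

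For a given vector of $G$ averages, the bad groups are those outside an interval, which leaves at most $(G+1)^2$ possibilities. With Lemma~\ref{lem:count}, the events ``bad for $B$'' have at most $\mathcal S$ traces on $G$ groups, where
\[
\log\mathcal S\le2\log(G+1)+dk\log\frac G{dk}+Cdk^2(K+1).
\]
For our choice of $G$, we have $8(K+1)\mathcal Se^{-G/800}\le\delta$. Apply the VC inequality with $x=1/5$, and take a union bound over levels. With probability at least $1-\delta$, for every $B$ and $\ell$, the fraction of bad groups is at most $1/4+1/5<1/2$. Each median is then within $\zeta(B)$ of its target.

By Lemma~\ref{lem:levels} and the Cauchy--Schwarz inequality, the omitted levels contribute
\[
0\le\sum_{\ell>K}\E[\Delta_\ell(B;S)]\le\sum_{\ell>K}2\sqrt{(\ell+1)2^{-\ell}\err_Q(B)}\le C\zeta(B).
\]
The total error is at most $(K+1+C)\zeta(B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
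Let $K\ge0$ be the smallest integer for which $\alpha\le\eps^2/(9(L+\eps))$. Let $G$ be the smallest odd integer allowed by Lemma~\ref{lem:uniform}. Then
\[
K+1\le C\log\frac1\eps,\qquad2^K\le C\,\frac{L+\eps}{\eps^2}\log^3\frac1\eps .
\]
Substituting into $(K+1)G(k+1)2^K$ gives the stated number of examples.

On the event of Lemma~\ref{lem:uniform}, compare $\widehat B$ with a sequence of matrices whose errors tend to $\opt_Q$. This gives
\[
\err_Q(\widehat B)-\opt_Q\le\sqrt\alpha\Bigl(\sqrt{\err_Q(\widehat B)}+\sqrt{\opt_Q}\Bigr),
\]
so $\sqrt{\err_Q(\widehat B)}\le\sqrt{\opt_Q}+\sqrt\alpha$. Since $\opt_Q\le L$,
\[
\err_Q(\widehat B)-\opt_Q\le2\sqrt{\alpha L}+\alpha\le\frac{2\eps}3+\frac\eps9<\eps .\qedhere
\]
\end{proof}

\end{document}
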